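# Order and Iteration Complexity of Higher Order Methods for SDP and Monotone SDLCPs in the AHO Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several interior-point methods for semidefinite programming and monotone semidefinite linear complementarity problems move along arcs inside a neighborhood defined by the unscaled matrix $XY+YX$. We ask how the number of iterations needed to reduce the gap by a factor $\epsilon$ depends on the order $p$ of the arcs. The initial point is a multiple of $(I,I)$, either feasible or large enough to dominate a solution. For fixed $p$ and fixed matrix size $n>p$, the best worst-case count is $\Theta(\epsilon^{-1/(2p+2)})$. A Taylor method attains it, and no method whose steps stay in the neighborhood and in $p$-dimensional affine subspaces does better, even on nondegenerate problems. In particular, Shida's algorithm is not polynomial at any fixed order. With order $p=p(\epsilon)$, it has a polynomial iteration bound if and only if $p=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. For each $p$ we also give a single degenerate problem on which it converges only sublinearly.

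**Keywords** Higher order method, semidefinite programming, interior-point algorithm, AHO search direction, iteration complexity, lower bound

**AMS subject classifications** 90C22, 90C33, 90C51, 90C60

## 1 Introduction

For linear programming (LP) and monotone linear complementarity problems, higher order derivatives improve methods which are already polynomial. They lower the exponents in iteration bounds [7] and raise the order of local convergence [13]. For semidefinite programming (SDP) and monotone semidefinite linear complementarity problems (SDLCPs), fast local convergence has been obtained with the Alizadeh-Haeberly-Overton (AHO) search direction [1]. Kojima, Shida and Shindoh [3] proved quadratic convergence under strict complementarity. Shida [11] added a $p$-th order predictor to their algorithm and proved order $p+1$ under nondegeneracy. Preiß and Stoer [9] obtained arbitrarily high order under strict complementarity (see also [4]). Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [5] proved superlinear convergence without strict complementarity, assuming a uniform regularity condition and an order at least as large as a ramification index.

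These methods measure centrality by $XY+YX$. Polynomial bounds, such as those of Monteiro [6] for the AHO direction and of Yamashita and Yang [16] for arc searches, use instead the eigenvalues of $XY$. The two measures coincide for LP but not for SDP. We know of no worst-case iteration bound, upper or lower, for the algorithms of [3, 11]. What does the order $p$ contribute before local convergence sets in?

We shall show that it decides whether the method is polynomial. Take the neighborhood and the initial point of [3, 11], and suppose that the initial point is feasible or sufficiently large (Condition 2.1).

- For fixed $n>p$, a method using one $p$-th order arc per iteration stops in $O(\epsilon^{-1/(2p+2)})$ iterations (Theorem 3.3).
- This is optimal among all methods whose steps remain in the neighborhood and combine at most $p$ directions, however these are computed. The hard problems are nondegenerate SDPs in two variables (Theorem 4.1).
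- Shida's algorithm with order $p=p(\epsilon)$ has a polynomial iteration bound exactly when $p=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. This order is necessary already for $n=2$ (Corollary 4.3).
- The hard problems above depend on $\epsilon$. For each $p$, a single degenerate SDP gives an exponent as close to $1/(2p+2)$ as desired (Theorem 4.2). For methods whose arcs stay in the neighborhood, a problem-dependent requirement on the order, as in [5], is thus unavoidable even for linear convergence.

Counting the pieces of an arbitrary path in a neighborhood is an idea we take from Allamigeon, Benchimol, Gaubert and Joswig [2]. Their LPs exclude strong polynomiality. Our lower bounds are exponential in the input length at fixed dimension.

Section 2 contains the definitions and estimates for derivatives of all orders. Section 3 gives the upper bounds and Section 4 the lower bounds. Some open topics are listed in Section 5.

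## 2 Preliminaries

### 2.1 Monotone Semidefinite Linear Complementarity Problem

Let $\mathcal S$ be the space of $n\times n$ symmetric matrices, with $\langle X,Y\rangle=\operatorname{Tr}XY$ and $X\circ Y=(XY+YX)/2$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $e$ for a vector of ones.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$ whose parallel linear subspace $\mathcal F_0$ is monotone, *i.e.*, $\langle U,V\rangle\ge0$ for $(U,V)\in\mathcal F_0$. The monotone SDLCP asks for
$$(X,Y)\in\mathcal F,\qquad X,Y\succeq O,\qquad\langle X,Y\rangle=0 .$$
An SDP gives such a problem, with $\mathcal F$ defined by the primal and dual linear constraints. As in [11], a solution $(X^*,Y^*)$ is *nondegenerate* if $X^*\circ V+U\circ Y^*=O$ has no nonzero solution $(U,V)\in\mathcal F_0$.

The initial point in [3, 11] is $\sqrt{\mu^0}(I,I)$. After dividing $\mathcal F$ by $\sqrt{\mu^0}$, it is $(I,I)$. The following is assumed in Sections 2 and 3.

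**Condition 2.1.** Either (a) some solution satisfies $X^*+Y^*\preceq2I$, or (b) $(I,I)\in\mathcal F$. ∎

Case (a) holds for every solvable problem if $\mu^0$ is large enough.

### 2.2 Neighborhood of Infeasible Central Trajectory

Fix $\gamma\in(0,1)$ and $\zeta>1/n$. With any $(\bar X,\bar Y)\in\mathcal F$, put, for $0<\theta\le1$,
$$\mathcal F(\theta)=\mathcal F+\theta\big((I,I)-(\bar X,\bar Y)\big),$$
$$\mathcal N(\gamma,\theta)=\{(X,Y)\in\mathcal F(\theta):\ X,Y\succ O,\ X\circ Y\succeq(1-\gamma)\theta I,\ \langle X,Y\rangle\le n(1+\zeta\gamma)\theta\},$$
and put $\mathcal F(0)=\mathcal F$. This is the neighborhood of [3, 11], and $\theta$ is the gap. We abbreviate
$$\sigma=1-\gamma,\qquad\tau=1+\zeta\gamma .$$
Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on $\gamma$ and an upper bound for $\zeta$.

For $(X,Y)\in\mathcal N(\gamma,\theta)$ and $(\tilde X,\tilde Y)\in\mathcal F(\theta)$, monotonicity gives
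$$\langle X,\tilde Y\rangle+\langle\tilde X,Y\rangle\le\tau n\theta+\langle\tilde X,\tilde Y\rangle. \tag{1}$$
The next lemma is standard. Its first assertion does not use Condition 2.1.

**Lemma 2.2.** *Let $(X,Y)\in\mathcal N(\gamma,\theta)$ and $\kappa=\|X\|_2\|X^{-1}\|_2$. Then*
$$Y\succeq\sigma\theta X^{-1},\qquad\operatorname{Tr}X+\operatorname{Tr}Y\le(\tau+2)n,\qquad\kappa\le\frac{(\tau+2)^2n^2}{\sigma\theta}.$$

*Proof:* If $XYu=\lambda u$ with $\|u\|=1$, then $\lambda=u^T(X\circ Y)u\ge\sigma\theta$. This proves the first assertion. For the second, in case (a) apply (1) to $(\tilde X,\tilde Y)=(1-\theta)(X^*,Y^*)+\theta(I,I)$, which satisfies $\tilde X,\tilde Y\succeq\theta I$ and $\langle\tilde X,\tilde Y\rangle\le2n\theta$. In case (b) apply (1) to $(I,I)$. The third follows from $\|X^{-1}\|_2\le\|Y\|_2/(\sigma\theta)$. ∎

A *path* is a continuous map $t\mapsto(X(t),Y(t),\theta(t))$ on a compact interval, beginning with $\theta=1$, such that $(X(t),Y(t))\in\mathcal N(\gamma,\theta(t))$ throughout. It *reaches* $\epsilon$ if it ends with $\theta\le\epsilon$.

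The path has $N$ *pieces of dimension* $p$ if the interval can be cut into $N$ subintervals, on each of which $(X,Y)$ stays in an affine subspace of dimension at most $p$. The pieces are *of degree* $p$ if $(X,Y)$ is a polynomial in $t$ of degree at most $p$ on each. A piece of degree $p$ is also a piece of dimension $p$.

### 2.3 AHO Search Direction

Fix $(X,Y)\in\mathcal N(\gamma,\theta)$, and work in an orthonormal basis in which $X=\operatorname{diag}(x_1,\dots,x_n)$. For $U,V\in\mathcal S$, put
$$\hat U=X^{-1/2}UX^{-1/2},\qquad\check V=\theta^{-1}X^{1/2}VX^{1/2},\qquad P=\check Y,\qquad\Lambda=\max\{1,\|P\|_2\}.$$
For a square matrix $M$, let $\mathcal G(M)$ be the symmetric part of $X^{1/2}MX^{-1/2}$. Then
$$\mathcal G(M)_{ij}=\frac{x_i+x_j}{2\sqrt{x_ix_j}}\,\mathcal H(M)_{ij},\qquad\text{where}\quad\mathcal H(M)_{ij}=\frac{x_iM_{ij}+x_jM_{ji}}{x_i+x_j}.$$
Hence $\mathcal G$ and $\mathcal H$ have the same kernel, $\mathcal H$ fixes symmetric matrices, and $\mathcal G$ maps $\mathcal S$ onto $\mathcal S$. Moreover,
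$$U\circ V=\theta\,\mathcal G(\hat U\check V),\quad\operatorname{Tr}\mathcal G(M)=\operatorname{Tr}M,\quad\|\mathcal G(M)\|\le\sqrt\kappa\|M\|,\quad\|\mathcal H(M)\|\le\sqrt2\|M\|. \tag{2}$$

The following is a quantitative form of the existence theorem in [12, 15]. For related estimates in a narrow neighborhood, see [6].

**Lemma 2.3.** *For $B\in\mathcal S$, the system*
$$X\circ V+U\circ Y=\theta\,\mathcal G(B),\qquad(U,V)\in\mathcal F_0$$
*has a unique solution. It satisfies $\|\hat U\|\le\|B\|/\sigma$ and $\|\check V\|\le3\Lambda\|B\|/\sigma$.*

*Proof:* Given a solution, let $Q_{ij}=2U_{ij}/(x_i+x_j)$, so that $X\circ Q=U$. Then $\langle Q,X\circ V\rangle=\langle U,V\rangle\ge0$ and $\langle Q,\mathcal G(B)\rangle=\langle\hat U,B\rangle$. By Lemma 2.2,
$$\begin{aligned}\langle Q,U\circ Y\rangle&=\tfrac12\operatorname{Tr}(QXQY)+\tfrac12\operatorname{Tr}\big(Q^2(X\circ Y)\big)\\&\ge\frac{\sigma\theta}4\sum_{i,j}Q_{ij}^2\Big(\frac{x_i}{x_j}+\frac{x_j}{x_i}+2\Big)=\sigma\theta\|\hat U\|^2.\end{aligned}$$
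Thus $\sigma\|\hat U\|^2\le\langle\hat U,B\rangle$, which gives the first bound. The second follows from $\check V=B-\mathcal H(\hat UP)$ and (2). The bounds imply uniqueness, and existence follows because the system is square. ∎

### 2.4 Higher Order Approximation

For $\beta\in[0,1]$, the AHO search direction $(X_1,Y_1)$ is defined by
$$X\circ Y_1+X_1\circ Y=\beta\theta I-X\circ Y,\qquad(X+X_1,Y+Y_1)\in\mathcal F(\beta\theta).$$
For $j\ge2$, define $(X_j,Y_j)\in\mathcal F_0$ by
$$X\circ Y_j+X_j\circ Y=-\sum_{i=1}^{j-1}X_i\circ Y_{j-i}.$$
The *$p$-th order arc with parameter $\beta$* is
$$(X(t),Y(t))=(X,Y)+\sum_{j=1}^pt^j(X_j,Y_j)\in\mathcal F(\theta(t)),\qquad\theta(t)=(1-t+t\beta)\theta .$$
It costs one factorization and $p$ solves. For $\beta=0$ it is Shida's Taylor approximation of the weighted central trajectory [8, 11]. Multiplying out gives
$$X(t)\circ Y(t)=(1-t)X\circ Y+t\beta\theta I+\theta\,\mathcal G(M(t)),\qquad M(t)=\sum_{\substack{1\le i,j\le p\\i+j>p}}t^{i+j}\hat X_i\check Y_j. \tag{3}$$

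Put $\omega=(\tau+2)n/\sigma$ in case (a) of Condition 2.1 and $\omega=0$ in case (b). Let
$$\nu=\|\beta I-P\|+4\Lambda(1-\beta)\omega,\qquad R=20\Lambda\nu/\sigma^2 .$$
The number $R$ involves neither $\kappa$ nor $p$. The majorant argument below goes back to [7].

**Lemma 2.4.**

(i) *$\|X_1\|\,\|Y_1\|\le3\sigma^{-2}\theta\kappa\Lambda\nu^2$.*

(ii) *If $t\in[0,1]$ and $Rt\le1/2$, then $\|\hat X(t)-I\|\le1/20$, and both $\|M(t)\|$ and $|\operatorname{Tr}M(t)|$ are at most $(Rt)^{p+1}/10$.*

(iii) *Suppose in addition that $\theta(t)\ge\theta/2$, that $(X,Y)\in\mathcal N(\gamma',\theta)$ with $\gamma'\ge0$, and that $\sqrt\kappa\,(Rt)^{p+1}\le\gamma-\gamma'$. Then $(X(t),Y(t))\in\mathcal N(\gamma,\theta(t))$.*

*Proof:* Put $K=5\Lambda/\sigma^2$, $\nu_1=\nu$ and $\nu_j=K\sum_{i=1}^{j-1}\nu_i\nu_{j-i}$. We claim that
$$\|\hat X_j\|\le\nu_j/\sigma,\qquad\|\check Y_j\|\le3\Lambda\nu_j/\sigma. \tag{4}$$

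Let $(D,E)=(1-\beta)\theta(I-X^*,I-Y^*)$ in case (a), and $(D,E)=(O,O)$ in case (b). Since $\|D\|_2,\|E\|_2\le(1-\beta)\theta$, we have $\|\hat D\|\le(1-\beta)\theta\operatorname{Tr}X^{-1}$ and $\|\check E\|\le(1-\beta)\operatorname{Tr}X$. In both cases, therefore, $\|\hat D\|,\|\check E\|\le g:=(1-\beta)\omega$ by Lemma 2.2.

The pair $(X_1+D,Y_1+E)$ solves the system of Lemma 2.3 with
$$B=\beta I-P+\check E+\mathcal H(\hat DP),\qquad\|B\|\le\nu-g .$$
This gives (4) for $j=1$, and hence (i). For $j\ge2$, Lemma 2.3 applies with $B=-\mathcal H(\sum_i\hat X_i\check Y_{j-i})$. By induction $\|B\|\le\nu_j$, because $3\sqrt2<5$. This proves (4).

Now $\nu_j$ equals $K^{j-1}\nu^j$ times a Catalan number not exceeding $4^{j-1}$, so $\nu_j\le R^j/(4K)$. Consequently
$$\|\hat X_j\|\le\frac{R^j}{20},\qquad\sum_{i+j=l}\|\hat X_i\|\,\|\check Y_j\|\le\frac35\nu_l\le\frac{R^l}{20}.$$
Summing geometric series gives (ii).

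For (iii), the matrix $(1-t)X\circ Y+t\beta\theta I$ is at least $(1-\gamma')\theta(t)I$ and has trace at most $n(1+\zeta\gamma')\theta(t)$. By (2) and (ii), the remaining term of (3) has norm and trace at most $(\gamma-\gamma')\theta(t)$. As $n\zeta>1$, the two inequalities defining $\mathcal N(\gamma,\theta(t))$ hold. Finally $X(t)\succ O$ by (ii), and then $X(t)\circ Y(t)\succ O$ forces $Y(t)\succ O$. ∎

## 3 Higher Order Infeasible-Interior-Point Algorithms

We first recall Shida's algorithm, with the higher order predictor used from the first iteration (see Remark 3.6) and the last step cut off at the gap $\epsilon$.

**Algorithm 3.1.** (Predictor-Corrector Algorithm [11])

**Step 1:** Set $(X^0,Y^0)=(I,I)$, $\theta^0=1$, $\gamma^0=0$ and $k=0$.

**Step 2 (Predictor Step):** At $(X^k,Y^k)$, form the arcs of orders $1$ and $p$ with $\beta=0$. Call $t\in[0,1-\epsilon/\theta^k]$ admissible for an arc if $(X(t'),Y(t'))\in\mathcal N(\gamma,(1-t')\theta^k)$ for all $t'\in[0,t]$. Compare an admissible step on the first arc with the largest admissible step on the second, and take the longer one, $t$. Let $(X_c,Y_c)$ be the point obtained and $\theta^{k+1}=(1-t)\theta^k$. Stop if $\theta^{k+1}\le\epsilon$.

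**Step 3 (Corrector Step):** At $(X_c,Y_c)$, compute $(X_1,Y_1)$ with $\beta=1$, and let $\delta=\|X_1\|\|Y_1\|/\theta^{k+1}$. Put $\check\gamma=\gamma-\gamma^2/(4\delta)$ if $2\delta\ge\gamma$, and $\check\gamma=\delta$ otherwise. Choose $t\in[0,1]$ and $\gamma^{k+1}\in[0,\check\gamma]$ with
$$(X^{k+1},Y^{k+1}):=(X_c,Y_c)+t(X_1,Y_1)\in\mathcal N(\gamma^{k+1},\theta^{k+1}).$$

**Step 4:** Increase $k$ by one and return to Step 2. ∎

In Step 3, the choice $t=\min\{1,\gamma/(2\delta)\}$, $\gamma^{k+1}=\check\gamma$ is always possible [3, Lemma 3.8].

The second algorithm needs no separate corrector. Let $\chi=n$ in case (a) of Condition 2.1 and $\chi=\sqrt n$ in case (b). Put
$$c_1=\frac{\gamma\sigma^4}{160^2(\tau+2)},\qquad c_2=\frac{\sigma^3}{1440(\tau+2)},\qquad d(\theta)=\frac{c_1\sqrt\theta}{n}.$$

**Algorithm 3.2.** (One-Arc Algorithm)

**Step 1:** Set $(X^0,Y^0)=(I,I)$, $\theta^0=1$ and $k=0$.

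**Step 2:** At $(X^k,Y^k)$, form the $p$-th order arc with $\beta=1-c_2\,d(\theta^k)^{1/(p+1)}/\chi$. Let $(X^{k+1},Y^{k+1})=(X(1),Y(1))$ and $\theta^{k+1}=\beta\theta^k$.

**Step 3:** Stop if $\theta^{k+1}\le\epsilon$. Otherwise increase $k$ by one and return to Step 2. ∎

**Theorem 3.3.** *Suppose that Condition 2.1 holds. Let $p\ge1$, $0<\epsilon\le1/2$ and $L=\min\{p,\log(1/\epsilon)\}$.*

(i) *Algorithm 3.1 traces a path with at most two pieces of degree $p$ per iteration. It stops in $O\big(n^3(n^4/\epsilon)^{3/(2p+2)}L\big)$ iterations.*

(ii) *Algorithm 3.2 traces a path with one piece of degree $p$ per iteration. It stops in $O\big(\chi\,(n^2/\epsilon)^{1/(2p+2)}L\big)$ iterations.*

For $p\ge\log(n/\epsilon)$, these bounds become $O(n^3\log(1/\epsilon))$ and $O(\chi\log(1/\epsilon))$. Neither nondegeneracy nor strict complementarity is assumed. The proof rests on two lemmas.

**Lemma 3.4.** *Let $a\in(0,1)$ and $q>0$. If $\theta^0=1$ and $0<\theta^{k+1}\le(1-a(\theta^k)^q)\theta^k$, then $\theta^k\le\epsilon$ as soon as $k\ge a^{-1}\epsilon^{-q}\min\{1/q,\log(1/\epsilon)\}$.*

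*Proof:* Since $(1-x)^{-q}\ge1+qx$, we have $(\theta^k)^{-q}\ge1+kqa$. Also $\epsilon^{-q}-1\le\epsilon^{-q}\min\{1,q\log(1/\epsilon)\}$. ∎

**Lemma 3.5.** *In Algorithm 3.1, $\gamma-\gamma^k\ge c\,\theta^k/n^5$, and each corrector segment lies in $\mathcal N(\gamma,\theta^{k+1})$.*

*Proof:* In the neighborhood, $\Lambda\le\tau n$ and $\|P\|\le\operatorname{Tr}P\le\tau n$. Thus $\nu=O(n)$ for $\beta=1$, and Lemmas 2.2 and 2.4(i) give $\delta=O(n^5/\theta^{k+1})$. The first assertion follows from $\gamma-\check\gamma\ge\min\{\gamma/2,\gamma^2/(4\delta)\}$.

Along the corrector line, $X\circ Y$ equals
$$W(t)=(1-t)W(0)+t\theta^{k+1}I+t^2X_1\circ Y_1.$$
For $u,t\in[0,1]$,
$$W(ut)=u^2W(t)+(1-u)(1+u-ut)W(0)+u(1-u)t\,\theta^{k+1}I .$$
This is a convex combination of $W(t)$, $W(0)$ and $\theta^{k+1}I$. Hence the segment lies in the neighborhood whenever its endpoints do. ∎

*Proof of Theorem 3.3:* (i) The assertion about the path follows from Step 2 and Lemma 3.5. For the predictor, $\nu=O(n^2)$, $R=O(n^3)$ and $\sqrt\kappa=O(n/\sqrt{\theta^k})$. By Lemma 3.5, the hypotheses of Lemma 2.4(iii) hold with $\gamma'=\gamma^k$ for all
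$$0\le t\le c\,n^{-3}\big((\theta^k)^{3/2}/n^6\big)^{1/(p+1)},$$
where $c$ is small and independent of $p$. Every predictor step but the last is at least this long. Apply Lemma 3.4 with $q=3/(2p+2)$.

(ii) We show by induction that each iterate lies in $\mathcal N(\gamma,\theta)$ and satisfies $\|P-I\|\le d:=d(\theta)$. This is clear for $k=0$.

At such a point, Lemma 2.2 and the choice of $c_1$ give $\sqrt\kappa\,d\le\gamma/2$ and $\sqrt n\,d\le\gamma/2$. Since $X\circ Y-\theta I=\theta\,\mathcal G(P-I)$, the point lies in $\mathcal N(\gamma/2,\theta)$. Also $\Lambda\le2$ and $d\le\sqrt{c_1}\,d^{1/(p+1)}$, so that
$$R\le\frac{40}{\sigma^2}\Big(d+\frac{9(\tau+2)}\sigma(1-\beta)\chi\Big)\le\frac12\,d^{1/(p+1)}.$$
By Lemma 2.4 with $\gamma'=\gamma/2$, the arc stays in the neighborhood for $0\le t\le1$, and $\|M(1)\|\le d/40$.

It remains to estimate the matrix $P^+$ of the new iterate. Write $T=\hat X(1)$ and $E=\check Y(1)-\beta T^{-1}$. By (2) and (3), $\mathcal G(TE)=\mathcal G(M(1))$. As $E$ is symmetric,
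$$E=\mathcal H(M(1))-\mathcal H\big((T-I)E\big).$$
With $\|T-I\|\le1/20$, this gives $\|E\|\le1.6\|M(1)\|$. The symmetric matrices $P^+$ and $I+\beta^{-1}T^{1/2}ET^{1/2}$ are both similar to $X(1)Y(1)/(\beta\theta)$. Since $\beta\ge1/2$,
$$\|P^+-I\|\le4\|M(1)\|\le d/10\le d(\beta\theta).$$
This completes the induction. Apply Lemma 3.4 with $q=1/(2p+2)$ and $a=c_2(c_1/n)^{1/(p+1)}/\chi$. ∎

**Remark 3.6.** In [11], order $p$ is used only after $\theta^k$ has fallen to a fixed threshold $\theta^*$. Until then, the predictor step is at least $2/\big(1+\sqrt{1+4\delta'/(\gamma-\gamma^k)}\big)$, where $\delta'=\|X_1\|\|Y_1\|/\theta^k$ for the predictor direction. Lemma 2.4(i) gives $\delta'=O(n^7/\theta^k)$, so this step is at least $c\,\theta^k/n^6$. The initial phase therefore adds only $O(n^6/\theta^*)$ iterations. ∎

## 4 Lower Bounds for Higher Order Methods

The following theorems concern arbitrary paths, and make no reference to search directions.

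**Theorem 4.1.** *Let $n\ge2$ and $0<\epsilon\le\sigma/(128\tau n)$.*

(i) *For each $1\le p<n$ there is an SDP of size $n$ on which every path that reaches $\epsilon$ with $N$ pieces of dimension $p$ satisfies*
$$N\ge c\,(n^2\epsilon)^{-1/(2p+2)}.$$

(ii) *For $n=2$ there is an SDP on which, for every $p\ge1$, every path that reaches $\epsilon$ with $N$ pieces of degree $p$ satisfies*
$$N\ge c\,p^{-1}\epsilon^{-1/(4p)}.$$

*Each of these SDPs has a nondegenerate solution satisfying Condition 2.1(a). For fixed rational $\gamma$, its entries are rational numbers with $O(\log(n/\epsilon))$ bits.*

**Theorem 4.2.** *Let $p\ge1$ and $\rho=2^\ell>2p+2$. There is a primal and dual strictly feasible SDP of size $p+2\ell+3$, satisfying Condition 2.1(a), with the following property. For every $\epsilon\in(0,1)$, every path that reaches $\epsilon$ with $N$ pieces of dimension $p$ satisfies*
$$N\ge c'\,\epsilon^{-\frac1{2p+2}+\frac1\rho}.$$
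*This remains true if $(I,I)$ is replaced in the definition of $\mathcal F(\theta)$ by any positive definite pair, feasible or not. The constant $c'>0$ depends on the SDP, this pair, $\gamma$ and $\zeta$.*

In particular, for $\rho\ge4p+4$ the gaps of Algorithm 3.1 on this SDP are bounded below by a constant multiple of $k^{-(4p+4)}$.

**Corollary 4.3.** *Let the order be a function $p=p(\epsilon)$. On problems satisfying Condition 2.1, Algorithm 3.1 has an iteration bound polynomial in $n$ and $\log(1/\epsilon)$ if and only if*
$$p(\epsilon)=\Omega\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\qquad(\epsilon\searrow0).$$
*The same holds for its version with a fixed threshold $\theta^*$, and for Algorithm 3.2.*

The idea of the proofs is that the off-diagonal entries of $XY+YX$ confine certain coordinates to a tube of width $O(\sqrt\epsilon)$ around a curve. A piece of dimension $p$ can follow only a short part of that curve.

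We use the classical Bernstein growth inequality in the following form. If $f$ is a polynomial of degree at most $k$, then
$$|f(\xi)|\le(2|\xi|+1)^k\max_{[-1,1]}|f|\qquad(\xi\in\mathbb C). \tag{5}$$

**Lemma 4.4.** *Let $0<\Delta\le1$, $1\le m\le p+1$ and $d_j=j\Delta/m$. Let*
$$f(s)=f_0(s)+\sum_{j=1}^m\frac{\lambda_j}{s+d_j}\not\equiv0,$$
*where $f_0$ is a polynomial of degree at most $p+1-m$. If $|f|\le\delta\sum_j|\lambda_j|$ on an interval $J\subset[0,1]$, then $J$ has length at most $100\,\Delta^{-1}\delta^{1/(p+1)}$.*

*Proof:* Suppose that $J$ has length $h>0$. Put $\pi(s)=\prod_j(s+d_j)$ and $g=f\pi$. Then $g$ is a nonzero polynomial of degree at most $p+1$, and $\lambda_j=g(-d_j)/\pi'(-d_j)$.

Let $\mu=\sup_J|g|>0$. Rescaling $J$ to $[-1,1]$, we get $|g(-d_j)|\le(9/h)^{p+1}\mu$ from (5). Moreover,
$$\sum_j\frac1{|\pi'(-d_j)|}=\Big(\frac m\Delta\Big)^{m-1}\sum_j\frac1{(j-1)!\,(m-j)!}=\frac{(2m/\Delta)^{m-1}}{(m-1)!}\le\Big(\frac{5.5}\Delta\Big)^m.$$
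Since $|\pi|\le2^m$ on $J$, the hypothesis yields
$$\mu\le\delta\,(11/\Delta)^m(9/h)^{p+1}\mu,$$
and the assertion follows. ∎

*Proof of Theorem 4.1:* Let $r$ be a power of $2$ with
$$32\tau\epsilon/\sigma\le r^2<128\tau\epsilon/\sigma,$$
so that $nr^2<1$. Put $n'=n-1$, $\Delta=\sigma/8$, $\eta=\sigma r/32$, and
$$D=\operatorname{diag}(d_1,\dots,d_{n'}),\qquad d_j=\Delta\min\{j,p\}/p .$$
Consider the following SDP in the variables $s,z$, of the type arising from trust region subproblems [10]:
$$\text{minimize }\ n'r^2s+z\quad\text{subject to}\quad\begin{pmatrix}sI+D&\eta e\\\eta e^T&z\end{pmatrix}\succeq O. \tag{6}$$
After a shift of $s$ and $z$, the set $\mathcal F(\theta)$ consists of the pairs
$$X=\begin{pmatrix}A&b\\b^T&z\end{pmatrix},\qquad Y=\begin{pmatrix}U&v\\v^T&1\end{pmatrix}$$
with
$$A=sI+(1-\theta)D,\qquad b=(1-\theta)\eta e,\qquad\operatorname{Tr}U=n'\big(r^2+\theta(1-r^2)\big).$$
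Observe that $\theta$, and therefore $s$, are affine functions of $(X,Y)$.

*The solution.* Choose $s^*>-d_1$ with $\eta^2\sum_j(s^*+d_j)^{-2}=n'r^2$. Put
$$A^*=s^*I+D,\qquad v^*=-\eta(A^*)^{-1}e,\qquad z^*=-\eta e^Tv^*,\qquad y=\binom{v^*}{1}.$$
The corresponding $X^*$ is positive semidefinite with kernel spanned by $y$. Together with $Y^*=yy^T$, it is a solution. We have $s^*+d_1\le\eta/r$ and $z^*\le\eta n'r$. Hence $\|X^*\|_2\le\|A^*\|_2+z^*\le2$ and $\|Y^*\|_2=1+n'r^2\le2$. As $X^*Y^*=O$, Condition 2.1(a) holds.

To check nondegeneracy, let $(G,H)\in\mathcal F_0$ and $X^*\circ H+G\circ Y^*=O$. Use an orthonormal eigenbasis of $X^*$, with index $0$ for $y/\|y\|$ and eigenvalues $x_i>0$ for $i\ge1$. The equation reads
$$H_{ij}=0,\qquad G_{00}=0,\qquad x_iH_{i0}=-\|y\|^2G_{i0}\qquad(i,j\ge1).$$
Since $\langle G,H\rangle=0$, all $G_{i0}$ and $H_{i0}$ vanish. So $Gy=0$ and $H$ is a multiple of $yy^T$. In the original basis $G=g_1I\oplus(g_2)$ and $H_{nn}=0$. As $v^*\ne0$, we get $G=H=O$.

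*The variable $s$ must move.* Let $(X,Y)\in\mathcal N(\gamma,\theta)$ with $\theta\le r^2$. Then
$$n'r^2\le\operatorname{Tr}U\le2n'r^2,\qquad\|v\|^2\le\operatorname{Tr}U\le2,\qquad\|b\|\le\eta\sqrt{n'}\le1/32 .$$
By Lemma 2.2, $U\succeq\sigma\theta A^{-1}$, so $\operatorname{Tr}U\ge\sigma\theta n'/(s+\Delta)$. On the other hand,
$$\tau n\theta\ge\langle X,Y\rangle\ge s\operatorname{Tr}U-2\|b\|\sqrt{\operatorname{Tr}U},$$
which gives $s\le2\tau\theta/r^2+2\eta/r$. It follows that
$$s\ge3\Delta\ \text{ if }\theta=r^2,\qquad s\le\Delta\ \text{ if }\theta\le\epsilon. \tag{7}$$

*The neighborhood is thin.* Still with $\theta\le r^2$, the matrix $W=X\circ Y$ is positive definite with trace at most $\tau nr^2$. The same number bounds its entries in absolute value. Its last column is given by
$$W_{nn}=b^Tv+z,\qquad2W_{jn}=(s+d_j)v_j+\eta-\theta(d_jv_j+\eta)+(Ub)_j+zv_j .$$
The first equation gives $0<z\le2\tau nr^2$. The last three terms of the second are then at most $r^2$, $nr^2$ and $3\tau nr^2$ in absolute value. Therefore
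$$\Big|(s+d_j)\frac{v_j}\eta+1\Big|\le\delta_0:=\frac{7\tau nr^2}\eta=O(n\sqrt\epsilon)\qquad(j=1,\dots,n'). \tag{8}$$

Now take a path that reaches $\epsilon$, and keep only the part from the last time at which $\theta=r^2$. On this part (8) holds.

*Proof of (i).* On one piece, the $p+2$ affine functions $1,s,v_1,\dots,v_p$ are linearly dependent. So there is a nontrivial relation $f_0(s)=\sum_{j=1}^p\lambda_jv_j/\eta$ with $\deg f_0\le1$. Let $J$ be the interval of values in $[\Delta,3\Delta]$ taken by $s$ on the piece. By (8),
$$\Big|f_0(s)+\sum_{j=1}^p\frac{\lambda_j}{s+d_j}\Big|\le\frac{\delta_0}\Delta\sum_{j=1}^p|\lambda_j|\qquad(s\in J).$$
By Lemma 4.4 with $m=p$, the length of $J$ is $O\big((n\sqrt\epsilon)^{1/(p+1)}\big)$. By (7), these intervals cover $[\Delta,3\Delta]$. This proves (i).

*Proof of (ii).* Use (6) with $n=2$ and $d_1=\Delta$. Put $B=\delta_0^{-1/(2p)}\ge c\,\epsilon^{-1/(4p)}$. We show that $N\ge B\log2/(8p)$. This is trivial if $B<6$, so let $B\ge6$.

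Parametrize a piece by $[-1,1]$. Then $a=s+\Delta$ is a polynomial of degree at most $p$, positive on $[-1,1]$. The polynomial $av_1/\eta+1$ has degree at most $2p$, is bounded by $\delta_0$ on $[-1,1]$, and equals $1$ at every complex root $\xi$ of $a$. By (5), $2|\xi|+1\ge B$. Thus every root is at distance at least $B/4$ from $[-1,1]$, and $|a'/a|\le4p/B$ there.

Hence $\log a$ changes by at most $8p/B$ on each piece. By (7), it must decrease by at least $\log2$ in total. ∎

*Proof of Theorem 4.2:* We replace the constant $\eta$ in (6) by a variable. Its size is controlled by a chain of squaring constraints, as in the well-known examples of Khachiyan and of Sturm [14].

Let $m=p+1$, $d_j=j/m$ and $D=\operatorname{diag}(d_1,\dots,d_m)$. In the variables $z$ and $s=(s_0,\dots,s_\ell)$, minimize $z+s_0$ subject to
$$\mathsf X(z,s):=\begin{pmatrix}s_\ell I+D&s_1e\\s_1e^T&z\end{pmatrix}\oplus\bigoplus_{i=1}^\ell\begin{pmatrix}1&s_i\\s_i&s_{i-1}\end{pmatrix}\oplus(s_\ell)\succeq O .$$
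The unique optimum is $X^*=\mathsf X(0,0)$. A dual optimum $Y^*$ is the diagonal matrix with ones at the positions of $z$ and $s_0$ and zeros elsewhere. So Condition 2.1(a) holds. Taking all $s_i=1/2$ and $z$ large gives a strictly feasible point. The dual is strictly feasible because the primal optimal set is nonempty and bounded.

Let $(X^0,Y^0)$ be the positive definite pair defining $\mathcal F(\theta)$. In this proof, constants may depend on it and on the SDP. Let $(X,Y)\in\mathcal N(\gamma,\theta)$ with $\theta$ small. Then
$$X=\mathsf X(z,s)+\theta(X^0-X^*),\qquad Y_{m+1,m+1}=1+O(\theta).$$
Let $U$ be the leading $m\times m$ block of $Y$, and put $v_j=Y_{j,m+1}$.

Put $\tilde s_i=\theta^{2^{-i}}$ and $\tilde z=2m^2\theta$. By Schur complements, $\mathsf X(\tilde z,\tilde s)\succeq\frac12D\oplus O\oplus(\theta^{1/\rho})$. Apply (1) to
$$(\tilde X,\tilde Y)=(1-\theta)\big(\mathsf X(\tilde z,\tilde s),Y^*\big)+\theta(X^0,Y^0),$$
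for which $\langle\tilde X,\tilde Y\rangle=O(\theta)$. All terms on the left of (1) are nonnegative, so
$$X,Y=O(1),\qquad z,\ s_0,\ \operatorname{Tr}U=O(\theta),\qquad Y_{nn}=O(\theta^{1-1/\rho}).$$

The $2\times2$ blocks give $s_i^2\le s_{i-1}+O(\theta)$. By induction on $i$, $|s_i|=O(\theta^{2^{-i}})$. By Lemma 2.2, $X_{nn}Y_{nn}\ge\sigma\theta$, whence $s_\ell\ge c\,\theta^{1/\rho}$. Using the same block inequalities for $i=\ell,\dots,2$, we conclude that for all small $\theta$
$$c\,\theta^{1/\rho}\le s_\ell\le C\theta^{1/\rho},\qquad b:=X_{1,m+1}=s_1+O(\theta)\ge c\sqrt\theta. \tag{9}$$

The $(j,m+1)$ entry of $2X\circ Y$ is $O(\theta)$, and it equals
$$(s_\ell+d_j)v_j+s_1+s_1(Ue)_j+zv_j+O(\theta).$$
Hence $(s_\ell+d_j)v_j+b=O(\theta)$, and by (9)
$$\Big|\frac{v_j}b+\frac1{s_\ell+d_j}\Big|=O(\sqrt\theta)\qquad(j=1,\dots,m). \tag{10}$$

It suffices to treat small $\epsilon$. Put $K=(2C/c)^\rho$, with $c,C$ from (9), and consider the path from the last time at which $\theta=K\epsilon$. On this part, $s_\ell$ falls from at least $2C\epsilon^{1/\rho}$ to at most $C\epsilon^{1/\rho}$.

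On one piece, the $p+2$ linear functions $b,v_1,\dots,v_m$ satisfy a nontrivial relation $\lambda_0b=\sum_j\lambda_jv_j$. By (10), Lemma 4.4 applies with $\Delta=1$, $f_0=\lambda_0$ and $\delta=O(\sqrt\epsilon)$. So $s_\ell$ varies by $O(\epsilon^{1/(2p+2)})$ on each piece, and the bound on $N$ follows. ∎

*Proof of Corollary 4.3:* For an order of the stated size, $\epsilon^{-3/(2p+2)}$ is bounded by a power of $\log(1/\epsilon)$ as $\epsilon\searrow0$. Theorem 3.3 and Remark 3.6 then give polynomial bounds.

Conversely, each algorithm traces a path with at most two pieces of degree $p$ per iteration. By Theorem 4.1(ii), a polynomial bound implies $p^{-1}\epsilon^{-1/(4p)}\le(\log(1/\epsilon))^{a}$ for some constant $a$ and all small $\epsilon$. Either $p\ge\log(1/\epsilon)$, or taking logarithms gives $\log(1/\epsilon)\le4p(a+1)\log\log(1/\epsilon)$. ∎

## 5 Concluding Remarks

For fixed $n>p$ and under Condition 2.1, Theorems 3.3(ii) and 4.1(i) show that the worst-case number of $p$-th order arcs needed in the AHO neighborhood is $\Theta(\epsilon^{-1/(2p+2)})$. The exponent can be read from (3). The truncation error is of order $t^{p+1}$ in scaled coordinates, and the neighborhood magnifies it by a factor of up to $\sqrt\kappa=O(\theta^{-1/2})$.

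Shida [11] asked for a first order AHO algorithm which is both polynomial and quadratically convergent. By Theorem 4.1, such an algorithm cannot keep its line segments in this neighborhood. Our lower bounds do require whole arcs to stay in the neighborhood. They do not cover methods whose arcs leave it between iterates.

Two topics remain open.

- The exact exponent for Algorithm 3.1. For $n>p$ we have only placed it between $1/(2p+2)$ and $3/(2p+2)$. The loss comes from the small margin $\gamma-\gamma^k$ guaranteed by its first order corrector.
- The optimal exponent for arcs of degree $p\ge n$. For $n=2$ it lies between $1/(4p)$ and $1/(2p+2)$.
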